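# The Number of Kinks of the Efficient (μ, σ²)-Set in Markowitz Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider $n$ securities whose returns have expectations $M'=(\mu_1,\dots,\mu_n)$ and covariance matrix $\mathcal C$. A portfolio $X'=(x_1,\dots,x_n)$ has mean $M'X$ and variance $X'\mathcal CX$. It is feasible if

$$\mathcal AX=B,\qquad X\ge \mathcal O, \tag{1.1}$$

where the $m$ equations are independent and imply

$$\sum_{j=1}^n x_j=1. \tag{1.2}$$

The feasible portfolios form a polytope $P$, which we assume to be nonempty. If (1.2) is the only equation, we speak of the **standard problem**. Put

$$v(t)=\min\{X'\mathcal CX \mid X\in P,\ M'X=t\}. \tag{1.3}$$

This function is convex. Let $t_0$ be its largest minimizer and $t_{\max}$ the largest feasible mean. The **efficient frontier** is the graph of $v$ over $[t_0,t_{\max}]$; cf. H.M. Markowitz (1987). A point $t\in(t_0,t_{\max})$ where $v$ is not differentiable is a **kink**, and an efficient portfolio with mean $t$ is then a **kink portfolio**.

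J. Kriens, L.W.G. Strijbosch and J. Vörös (KSV below) study the standard problem with $\mathcal C$ positive definite. Their theorem 5.1 says that a corner portfolio with non-extreme mean gives nondifferentiability iff it can be represented by a basis whose securities all have the same expected return. This describes one kink at a time. It does not say which kinks can occur together, and the only bound that it gives on their number in terms of $n$ is $n-2$.

Under the same assumptions we strengthen that theorem as follows. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\mathcal C$.

a. A system of relations between covariances is necessary and sufficient for a given sequence of portfolios to consist of kink portfolios for some $M$ (theorem 3.1).

b. If there are $N$ kinks and each kink portfolio holds at most $g$ securities, then

$$N+1\ \le\ \frac{\pi+\ln g}{2\arccos(1-1/\kappa)}\ \le\ (\pi+\ln g)\sqrt{\kappa/8} \tag{1.4}$$

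(theorem 4.1). So with distinct expected returns there are fewer than $\pi\sqrt{\kappa/8}$ kinks, whatever the number of securities. For fixed $\kappa$, further kinks force exponentially many securities to have equal expected returns.

c. As $\kappa\to\infty$, the bound (1.4) is attained up to a factor $1-O(\kappa^{-1/4})$, uniformly in $g$ (theorem 4.2). For $n$ securities with unrestricted expected returns, the largest number of kinks is asymptotic to $\sqrt{\kappa/8}\,\ln(n/\sqrt\kappa)$ when $\kappa$ and $n/\sqrt\kappa$ both tend to infinity (corollary 4.1).

Section 2 gives the conditions for a single kink under the constraints (1.1). Section 3 proves a, section 4 proves b and c, and section 5 discusses earlier work. Section 6 adds upper bounds $x_j\le 1/k$, or $k$ equally weighted sectors. There all but two vertices of $P$ can be kink portfolios, and deciding whether a kink exists is NP-complete when $k$ is part of the input.

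## 2 Conditions for a single kink

In this section $P$ may be any polytope and $\mathcal C$ may be singular. No nondegeneracy is assumed. For $X\in P$, let $\Lambda(X)$ be the set of real $\lambda$ for which $X$ minimizes $Z'\mathcal CZ-\lambda M'Z$ over $Z\in P$.

**Lemma 2.1**
Let $X\in P$ and $t=M'X$.

1) $\lambda\in\Lambda(X)$ iff
$$2X'\mathcal C(Z-X)\ge\lambda(M'Z-t)\quad\text{for every vertex } Z \text{ of } P. \tag{2.1}$$
2) If $X'\mathcal CX=v(t)$, then $\Lambda(X)$ is the subdifferential $\partial v(t)$. Otherwise it is empty.
3) $X$ is a kink portfolio iff $t<t_{\max}$, $0\notin\Lambda(X)$, and $\Lambda(X)$ contains two positive numbers.

**Proof**
Part 1) is the first order condition for a convex function on a polytope.

By definition, $\lambda\in\Lambda(X)$ iff $v(s)-\lambda s\ge X'\mathcal CX-\lambda t$ for all feasible means $s$. This gives 2).

At a kink, $\partial v(t)=[v'_-(t),v'_+(t)]$ with $0<v'_-(t)<v'_+(t)$. Conversely, a positive subgradient at $t$ implies $t\ge t_0$, and $0\notin\partial v(t)$ excludes $t=t_0$. This gives 3). ∎

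**Lemma 2.2**
Let $X$ be efficient, with $t=M'X\in(t_0,t_{\max})$. With $Z$ running over the vertices of $P$,

$$v'_-(t)=\max_{M'Z<t}\frac{2X'\mathcal C(Z-X)}{M'Z-t},\qquad v'_+(t)=\min_{M'Z>t}\frac{2X'\mathcal C(Z-X)}{M'Z-t}. \tag{2.2}$$

Moreover, $t$ is a kink iff for some $\lambda\in\Lambda(X)$ the mean is constant on the face

$$F_\lambda=\{Z\in P\mid (2\mathcal CX-\lambda M)'(Z-X)=0\}.$$

**Proof**
The nonempty interval $[v'_-(t),v'_+(t)]$ is the solution set of the finitely many inequalities (2.1). Those with $M'Z=t$ do not involve $\lambda$, and the others give (2.2). A solution $\lambda$ is interior iff every inequality that is tight at $\lambda$ has $M'Z=t$. This says that every vertex of $F_\lambda$ has mean $t$. ∎

**Remark 2.1.** Since $X\in F_\lambda$, the mean is constant on the smallest face containing a kink portfolio. Hence every kink is the mean of a vertex. In the standard problem, all securities held at a kink $t$ have expected return $t$.

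## 3 Necessary and sufficient conditions for a sequence of kinks

Sections 3 and 4 concern the standard problem with $\mathcal C$ positive definite. Here (2.1) reads

$$2\big[(\mathcal CX)_a-X'\mathcal CX\big]\ge\lambda(\mu_a-M'X)\qquad(a=1,\dots,n). \tag{3.1}$$

Call portfolios $X_1,\dots,X_p$ a **chain** if their supports $G_1,\dots,G_p$ are pairwise disjoint and

$$(\mathcal CX_i)_a=X_i'\mathcal CX_i\qquad(a\in G_i), \tag{3.2}$$

$$(\mathcal CX_i)_a>X_i'\mathcal CX_i\qquad(a\in G_j,\ j>i). \tag{3.3}$$

These conditions do not involve $M$.

**Theorem 3.1**
Consider the standard problem with a given positive definite $\mathcal C$, and portfolios $X_1,\dots,X_N$ with $N\ge1$. There is a vector $M$ for which they are kink portfolios with strictly increasing means iff

1) some portfolio $X_{N+1}$ makes $X_1,\dots,X_{N+1}$ a chain, and
2) $(\mathcal CX_1)_a<X_1'\mathcal CX_1$ for some security $a$.

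In the necessity part, $X_{N+1}$ can be taken to be a single security. In the sufficiency part, $M$ can be chosen so that two securities have equal expected returns only if they lie in the same $G_i$.

**Proof**
*Necessary.* Let $X_{N+1}$ be a single security with the largest expected return, and put $t_i=M'X_i$. By remark 2.1, $\mu_a=t_i$ on $G_i$, so the supports are disjoint.

For $i\le N$, apply (3.1) with a positive $\lambda\in\Lambda(X_i)$. This gives (3.3). On $G_i$ the left hand sides of (3.1) are nonnegative, and their average with the weights of $X_i$ is zero. This gives (3.2), which is trivial for $i=N+1$. Condition 2) says that $0\notin\Lambda(X_1)$.

*Sufficient.* Choose $\eta>0$ such that the two sides of every inequality (3.3) differ by at least $\eta$. For $0<\varepsilon<1$, give the securities of $G_i$ the expected return $t_i=-\varepsilon^i$. Give all remaining securities distinct expected returns not exceeding $-1$.

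We check (3.1) for $X_i$ and $\lambda\in[\eta\varepsilon^{-i},2\eta\varepsilon^{-i}]$. On $G_i$ both sides vanish. On $G_j$ with $j>i$, the left hand side is at least $2\eta$ and the right hand side is less than $2\eta$. Every other security has $\mu_a\le-\varepsilon^{i-1}$, so the right hand side is at most $-\eta(1/\varepsilon-1)$. The left hand side does not depend on $\varepsilon$, so (3.1) holds for small $\varepsilon$.

Thus each $\Lambda(X_i)$ contains a nondegenerate interval of positive numbers. By 2) and lemma 2.1, $t_1$ is a kink. Then $t_0<t_1<\dots<t_N<t_{\max}$, and the other $t_i$ are kinks as well. ∎

**Remark 3.1.** The case $N=1$ shows that the frontier is free of kinks for every $M$ with distinct entries iff each diagonal element of $\mathcal C$ is a largest or a smallest element of its row. In the example of Markowitz used by KSV, $M'=(1,3,5)$ and the second row of $\mathcal C$ is $(3,11,23)$. The second security is a kink portfolio, and (2.2) gives the slopes 8 and 12.

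## 4 The number of kinks in the standard problem

We first turn the chain conditions into an integral inequality, which limits the length of a chain.

**Theorem 4.1**
Consider the standard problem with $\mathcal C$ positive definite and of condition number at most $\kappa$. Put $\omega=\arccos(1-1/\kappa)$. If the frontier has $N$ kinks and every kink portfolio holds at most $g\ge1$ securities, then

$$N+1\le\frac{\pi+\ln g}{2\omega}\le(\pi+\ln g)\sqrt{\kappa/8}. \tag{4.1}$$

In particular, (4.1) holds if no more than $g$ securities share an expected return.

**Proof**
The last statement follows from remark 2.1. The second inequality follows from $1/\kappa=1-\cos\omega\le\omega^2/2$. As $\omega\le\pi/2$, we may assume $N\ge1$.

Scale $\mathcal C$ so that its eigenvalues lie in $[1,\kappa]$. Let $p=N+1$, and take the chain $X_1,\dots,X_p$ of theorem 3.1, with $X_p$ a single security. Put

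$$\sigma_i^2=X_i'\mathcal CX_i,\qquad w_i=X_i'X_i\in[1/g,1],\qquad \sigma_0^2=w_0=0.$$

By (3.3), $X_i'\mathcal CX_j\ge\sigma^2_{\min(i,j)}$. The supports are disjoint, so for $i\ge2$

$$\sigma_i^2-\sigma_{i-1}^2\ge(X_i-X_{i-1})'\mathcal C(X_i-X_{i-1})\ge w_{i-1}+w_i. \tag{4.2}$$

The outer inequality also holds for $i=1$.

Let $T_1\ge\dots\ge T_p\ge T_{p+1}=0$ and $b_i=T_i-T_{i+1}$. Evaluating the quadratic form at $\sum_i b_iX_i$ gives

$$\kappa\sum_i w_ib_i^2\ \ge\ \sum_{i,j}b_ib_j\sigma^2_{\min(i,j)}=\sum_i(\sigma_i^2-\sigma_{i-1}^2)T_i^2\ \ge\ \sum_i w_i(T_i^2+T_{i+1}^2).$$

After division by $\kappa$, this becomes

$$\sum_{i=1}^p w_i\big[(T_i^2+T_{i+1}^2)\cos\omega-2T_iT_{i+1}\big]\ge0. \tag{4.3}$$

Every Lipschitz function $T$ on $[0,\omega]$ satisfies

$$\sin\omega\int_0^\omega(\dot T^2-T^2)\,ds\ \ge\ \big(T(0)^2+T(\omega)^2\big)\cos\omega-2T(0)T(\omega), \tag{4.4}$$

where a dot denotes differentiation. Indeed, integration by parts gives equality for the solution of $\ddot T=-T$ with the given end values. Adding a function $\zeta$ that vanishes at both ends changes the integral by $\int(\dot\zeta^2-\zeta^2)$. This is nonnegative by Wirtinger's inequality, since $\omega<\pi$.

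Put $L=p\omega$, and let $w(s)=w_i$ on $((i-1)\omega,i\omega)$. Taking $T_i=T((i-1)\omega)$ in (4.3) and using (4.4), we find

$$\int_0^L w\,(\dot T^2-T^2)\,ds\ge0 \tag{4.5}$$

for every nonincreasing Lipschitz function $T$ with $T(L)=0$.

If $\delta=L-\pi/2\le0$, then (4.1) holds. Otherwise take

$$T(s)=\begin{cases}\cos s, & 0\le s\le\pi/4,\\ e^{-(s-\pi/4)}/\sqrt2, & \pi/4\le s\le L-\pi/4,\\ e^{-\delta}\sin(L-s), & L-\pi/4\le s\le L.\end{cases}$$

On the three intervals, $\dot T^2-T^2$ equals $-\cos2s$, $0$ and $e^{-2\delta}\cos2(L-s)$ respectively. Since $w\le1$, (4.5) yields

$$\int_0^{\pi/4}w(s)\cos2s\,ds\le\tfrac12e^{-2\delta}. \tag{4.6}$$

The left hand side is at least $1/(2g)$. Hence $2\delta\le\ln g$, that is, $2p\omega\le\pi+\ln g$. ∎

The construction showing that (4.1) is asymptotically exact needs an inequality with a remainder term. For an integer $g\ge1$, now put

$$L=\frac{\pi+\ln g}2,\qquad \Omega=\Big(\frac\pi4,\,L-\frac\pi4\Big),\qquad w(s)=\begin{cases}1/g,& s\le\pi/4,\\ e^{2s-\pi/2}/g,& s\in\Omega,\\ 1,& s\ge L-\pi/4.\end{cases} \tag{4.7}$$

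The function $\ln w$ is nondecreasing and has Lipschitz constant at most 2. Let $\chi$ be the indicator function of $\Omega$.

**Lemma 4.1**
If $Y$ is Lipschitz on $[0,L]$ and $Y(0)=0$, then

$$\int_0^L\frac{Y^2+\chi\,(Y-\dot Y)^2}{w}\,ds\le\int_0^L\frac{\dot Y^2}{w}\,ds.$$

**Proof**
Let $R$ equal $g\cot s$ on $(0,\pi/4]$, $1/w$ on $\Omega$, and $\tan(L-s)$ on $[L-\pi/4,L]$. Then $R$ is continuous, and $\dot R=-1/w-wR^2$ on each piece. Therefore, almost everywhere,

$$\frac{\dot Y^2-Y^2}{w}-\frac{d}{ds}(RY^2)=\frac{(\dot Y-wRY)^2}{w}\ge\frac{\chi\,(\dot Y-Y)^2}{w}.$$

The function $RY^2$ tends to zero at both ends, so integration proves the lemma. ∎

**Theorem 4.2**
There is an absolute constant $c$ with the following property. For all $\kappa\ge1$ and all integers $g\ge1$ there is a standard problem in which $\mathcal C$ is positive definite with condition number at most $\kappa$, no more than $g$ securities share an expected return, and the number of kinks is at least

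$$(1-c\kappa^{-1/4})(\pi+\ln g)\sqrt{\kappa/8}. \tag{4.8}$$

**Proof**
*Step 1: the portfolios.* Use the notation (4.7). Let $p$ be a positive integer with $h=L/p\le1/9$, and put

$$H=\lceil h^{-1/2}\rceil,\qquad \alpha=\frac{2He^{2Hh}}{H-2}.$$

Then $3\le H<p$. For $i=1,\dots,p$, let $I_i=[(i-1)h,ih]$. If $I_i\subset\Omega$, choose any $s_i\in I_i$ and put $\chi_i=1$. Otherwise choose $s_i\in I_i\setminus\Omega$ and put $\chi_i=0$.

Let $w_i=w(s_i)$ and $g_i=\lceil1/w_i\rceil\le g$. The $w_i$ are nondecreasing. On $I_i$ we have $\chi_i\le\chi$ and $e^{-2h}\le w/w_i\le e^{2h}$. Since $1/w_i$ is an integer when $\chi_i=0$,

$$0\le g_i-1/w_i\le\chi_i/w_i. \tag{4.9}$$

Take disjoint groups $G_H,\dots,G_p$ of securities with $|G_i|=g_i$, and one further security, numbered 0. Choose a portfolio $X_i$ with support $G_i$ whose weights $x_a$ satisfy $\sum_{a\in G_i}x_a^2=w_i$. This is possible because either $g_i=w_i=1$ or $1/g_i\le w_i<1$. For $a\in G_i$, put $\beta_a=x_a/w_i-1$. Summing over $G_i$, we have

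$$\sum x_a\beta_a=0,\qquad \sum\beta_a^2=-\sum\beta_a=g_i-1/w_i. \tag{4.10}$$

*Step 2: the covariances.* Let $u_1,\dots,u_p$ be the unit vectors of $\mathbb R^p$. Put $y_0=\mathcal O$ and, for $a\in G_i$,

$$z_i=\sum_{l<i}\min\Big\{1,\frac{i-l}H\Big\}\sqrt{w_l}\,u_l,\qquad y_a=z_i+\beta_a\Big(\frac{\sqrt{w_i}}h\,u_i-\frac{Hw_i}{\alpha\sqrt{w_{i-1}}}\,u_{i-1}\Big). \tag{4.11}$$

With $\mathcal J$ the identity matrix, define

$$\mathcal C=\mathcal J+\alpha\,(y_a'y_b)_{a,b}. \tag{4.12}$$

By (4.10), $\sum_{a\in G_i}x_ay_a=z_i$. Hence $(\mathcal CX_i)_a=(X_i)_a+\alpha y_a'z_i$ for every security $a$. For $a\in G_i$ this equals

$$x_a+\alpha z_i'z_i-\beta_aw_i=w_i+\alpha z_i'z_i.$$

So (3.2) holds, with $X_i'\mathcal CX_i=w_i+\alpha z_i'z_i$.

For $a\in G_j$ with $j>i$, the vector $z_i$ is orthogonal to $u_j$ and $u_{j-1}$, so $(\mathcal CX_i)_a=\alpha z_i'z_j$. Also $z_j\ge z_i\ge\mathcal O$. Keeping only the coordinates $i-r$ with $1\le r<H$, we get

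$$\alpha z_i'(z_j-z_i)\ge\alpha\sum_{r=1}^{H-1}w_{i-r}\frac r{H^2}\ge\alpha e^{-2Hh}w_i\frac{H-1}{2H}>w_i.$$

This is (3.3). Finally, $(\mathcal CX_H)_0=0<X_H'\mathcal CX_H$. Theorem 3.1 now supplies expected returns, equal only within groups, for which there are at least $p-H$ kinks.

*Step 3: the condition number.* The eigenvalues of $\mathcal C$ are at least 1. The largest is

$$1+\alpha\max_{\|\varphi\|=1}\sum_a(y_a'\varphi)^2.$$

Fix a unit vector $\varphi\in\mathbb R^p$, and put $D_l=\sqrt{w_l}\,\varphi_l$ and $Y_i=h\sum_{l<i}D_l$. For $a\in G_i$,

$$y_a'\varphi=\frac{Y_i+\beta_aD_i}h-E_a,\qquad E_a=\sum_{r=1}^{H-1}\Big(1-\frac rH\Big)D_{i-r}+\beta_a\frac{Hw_i}{\alpha\sqrt{w_{i-1}}}\varphi_{i-1}. \tag{4.13}$$

We first bound the vector $(E_a)$. By (4.9), $g_iw_{i-r}\le g_iw_i\le2$, so $\sum_i g_iD_{i-r}^2\le2$ for each $r$. By (4.9) and (4.10), the squares of the last terms in (4.13) add up to at most $H^2e^{4h}/\alpha^2\le H^2/4$. The triangle inequality gives

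$$\Big(\sum_aE_a^2\Big)^{1/2}\le\sqrt2\,\frac{H-1}2+\frac H2\le2H. \tag{4.14}$$

For the main term, (4.9) and (4.10) give

$$\sum_{a\in G_i}(Y_i+\beta_aD_i)^2=\frac{Y_i^2}{w_i}+\Big(g_i-\frac1{w_i}\Big)(Y_i-D_i)^2\le\frac{Y_i^2+\chi_i(Y_i-D_i)^2}{w_i}. \tag{4.15}$$

Let $Y$ be the continuous function with $Y(0)=0$ and slope $D_i$ on $I_i$. Let $\bar Y$ be the step function equal to $Y_i$ in the interior of $I_i$. Then $|Y-\bar Y|\le h|\dot Y|$ almost everywhere. Lemma 4.1 and the triangle inequality in $L^2(ds/w;\mathbb R^2)$ yield

$$\begin{aligned}h\sum_{i=1}^p\frac{Y_i^2+\chi_i(Y_i-D_i)^2}{w_i}&\le e^{2h}\int_0^L\frac{\bar Y^2+\chi(\bar Y-\dot Y)^2}{w}\,ds\\&\le e^{2h}(1+\sqrt2h)^2\int_0^L\frac{\dot Y^2}w\,ds\ \le\ e^{8h}h.\end{aligned} \tag{4.16}$$

The last step uses $\sum_iD_i^2/w_i=1$. By (4.13)–(4.16), the condition number of $\mathcal C$ is at most

$$1+\alpha\Big(\frac{e^{4h}}h+2H\Big)^2\le\frac2{h^2}\big(1+c_1\sqrt h\big), \tag{4.17}$$

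where $c_1$ is an absolute constant.

*Step 4: the choice of $p$.* By enlarging $c$, we may assume that $\kappa$ exceeds a suitable absolute constant. Put

$$h_0=\sqrt{2/\kappa}\,(1+c_1\kappa^{-1/4}),\qquad p=\lfloor L/h_0\rfloor.$$

Then $h_0\le h\le2h_0\le4/\sqrt\kappa\le1/9$. So (4.17) is at most

$$\kappa\,\frac{1+2c_1\kappa^{-1/4}}{(1+c_1\kappa^{-1/4})^2}\le\kappa.$$

The number of kinks is at least $p-H\ge L/h_0-h_0^{-1/2}-2$. Since $L\ge\pi/2$, this is $L\sqrt{\kappa/2}\,(1-O(\kappa^{-1/4}))$ with an absolute implied constant. This proves (4.8). ∎

**Corollary 4.1**
Let $N^*(\kappa,n)$ be the largest number of kinks in a standard problem with $n$ securities, arbitrary $M$, and $\mathcal C$ positive definite of condition number at most $\kappa$. If $\kappa\to\infty$ and $n/\sqrt\kappa\to\infty$, then

$$N^*(\kappa,n)=(1+o(1))\sqrt{\kappa/8}\,\ln(n/\sqrt\kappa).$$

**Proof**
In the proof of theorem 4.1 we have $1/w_i\le|G_i|$, so $\int_0^L ds/w\le n\omega$. By the Cauchy–Schwarz inequality, the left hand side of (4.6) is then at least $1/(4n\omega)$. Hence

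$$2(N+1)\omega\le\pi+\max\{0,\ln(2n\omega)\}.$$

Since $\omega\sim\sqrt{2/\kappa}$, the upper bound follows.

For the weight (4.7), $\int_0^L ds/w\le(\pi+1)g/2$. For large $\kappa$, the construction of theorem 4.2 therefore uses at most $1+\sum_i2/w_i\le c_2g\sqrt\kappa$ securities, with $c_2$ absolute. Take $g=\lfloor n/(c_2\sqrt\kappa)\rfloor$, and add securities with $y_a=\mathcal O$ until there are $n$. The proof of theorem 4.2 is unaffected and gives the lower bound. ∎

**Remark 4.1.** For $\kappa=100$ and distinct expected returns, theorem 4.1 allows at most 10 kinks. With the same $\kappa$, 40 kinks require a kink portfolio holding more than 4000 securities, all with the same expected return.

**Remark 4.2.** The sharpness in theorem 4.2 is asymptotic. We do not determine the exact maximum for each fixed $\kappa$.

## 5 Relations with earlier results on kinks

P.H. Dybvig (1984) showed that the securities held at a kink with positive variance have equal expected returns, and that this is not sufficient for a kink. Related conditions were given by J. Vörös (1987) and J. Kriens (1989), and KSV combine these two in their theorem 5.1. J. Vörös, J. Kriens and L.W.G. Strijbosch (1999) return to the question of sufficiency. For the one-sided derivatives of the value function of a general convex quadratic program, cf. A.B. Berkelaar, K. Roos and T. Terlaky (1997). Section 2 is a convenient form of this local theory, and we claim no novelty for it.

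The theorem of KSV is recovered as follows. They retain only bases that are optimal on a nondegenerate interval of $\lambda$. At a kink portfolio $X$, one such basis is optimal at an interior point $\lambda$ of $\Lambda(X)$. Its securities have zero reduced cost, so they are vertices of $F_\lambda$. By the proof of lemma 2.2, they have equal expected returns. Conversely, if the securities of such a basis have equal expected returns, its portfolio does not depend on $\lambda$. Then $\Lambda(X)$ is a nondegenerate interval.

Theorem 3.1 puts the local conditions together and eliminates $M$ from them. The main contribution of this paper is the pair of theorems 4.1 and 4.2. We know of no earlier bound on the number of kinks in terms of the spectrum of $\mathcal C$. The analytic tools are classical: for Wirtinger's inequality, and for completing a square as in lemma 4.1, cf. G.H. Hardy, J.E. Littlewood and G. Pólya (1952), chapter VII.

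Counting kinks differs from counting corner portfolios, since the slope can be continuous at a corner. Solution paths of parametric quadratic programs with exponentially many corners were constructed by B. Gärtner, M. Jaggi and C. Maria (2012) and by J. Mairal and B. Yu (2012). T. Schmelzer and T. Hastie (2026) describe how lasso paths correspond to efficient frontiers.

The construction in the next section follows the tradition of the exponential examples of V. Klee and G.J. Minty (1972) and K.G. Murty (1978). Letting a long path search through the candidate solutions of a hard problem is an idea used for the simplex method by Y. Disser and M. Skutella (2015) and by I. Adler, C. Papadimitriou and A. Rubinstein (2014).

## 6 The portfolio selection problem with upper bounds or sectors

We consider two extensions of the standard problem.

(U) The bounds $x_j\le1/k$ are added, where $k$ is an integer with $1\le k<n$.

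(S) The securities are divided into $k<n$ nonempty sectors of sizes $n_1,\dots,n_k$, and each sector receives the amount $1/k$. This is (1.1) with $m=k$.

Call a set of $k$ securities **admissible** if investing $1/k$ in each of them is feasible. These portfolios are the vertices of $P$. Their number $V$ is $\binom nk$ for (U) and $n_1\cdots n_k$ for (S). Along an edge of $P$, one security is exchanged for another. By remark 2.1, if the expected returns are distinct, every kink portfolio is therefore a vertex.

We use the variables $\xi=kX$, which lie in the unit cube. Any strictly convex quadratic $f(\xi)=\xi'\mathcal Q\xi+q'\xi$ can serve as the variance. Indeed, with $\tau=\sum_j\xi_j/k$, the form

$$\big(\xi+\tfrac\tau2\mathcal Q^{-1}q\big)'\mathcal Q\big(\xi+\tfrac\tau2\mathcal Q^{-1}q\big)+\tau^2 \tag{6.1}$$

is positive definite and differs from $f$ by a constant on $P$. We absorb the factor $k$ in the expected returns and write the mean as $\sum_j\mu_j\xi_j$.

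**Lemma 6.1**
Let $d\ge1$, $\Theta=4^{d+3}$, $\mu_j=\Theta^j$ and

$$f(\xi)=\sum_{j=1}^d\mu_j\xi_j\Big(2^j+\frac{\xi_j}4+\sum_{i>j}2^i\xi_i\Big). \tag{6.2}$$

Then $f$ is strictly convex. Each $\xi\in\{0,1\}^d$ is the unique minimizer of $f-\lambda\sum_j\mu_j\xi_j$ on $[0,1]^d$ whenever

$$\lambda=1+\sum_i2^i\xi_i+\theta,\qquad|\theta|\le\tfrac14. \tag{6.3}$$

**Proof**
Divide the $(i,j)$ element of the Hessian by $\sqrt{\mu_i\mu_j}$. The diagonal elements become $1/2$. The other elements of a row are positive and add up to at most $2^{d+1}/(2^{d+3}-1)<1/2$. So the Hessian is positive definite.

At $\xi\in\{0,1\}^d$, with $\lambda$ as in (6.3),

$$\frac{\partial_jf-\lambda\mu_j}{\mu_j}=\Big[2^j-1-\sum_{i\le j}2^i\xi_i\Big]+\Big[\frac{\xi_j}2+2^j\sum_{i<j}\Theta^{i-j}\xi_i\Big]-\theta.$$

The first bracket is at least 1 if $\xi_j=0$, and at most $-1$ if $\xi_j=1$. The second lies in $[0,3/4)$. Thus the partial derivative is positive where $\xi_j=0$ and negative where $\xi_j=1$, which proves optimality. ∎

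**Theorem 6.1**
For each feasible set of type (U) or (S), the largest number of kinks over all $M$ and all positive semidefinite $\mathcal C$ is exactly $V-2$. It is attained with $\mathcal C$ positive definite and distinct expected returns.

**Proof**
Every kink is the mean of a vertex, and the two extreme means are excluded. This gives the upper bound.

Now use (6.1) and lemma 6.1 with $d=n$. Every vertex of $P$ is the unique optimum on a nondegenerate interval of positive $\lambda$. So all vertices are efficient and have different means. All except the lowest and the highest have their mean in $(t_0,t_{\max})$, and hence are kink portfolios. ∎

Lemma 2.2 allows us to find all kinks by examining the vertex means one by one. The next theorem limits how far this procedure can be improved. The data are rational, and $\ell$ denotes their binary length.

**Theorem 6.2**

1) For a nonempty bounded feasible set (1.1), slack variables allowed, and $\mathcal C$ positive semidefinite, all kinks can be found in time $\binom nm\ell^{O(1)}$. Deciding whether a kink exists is in NP.
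2) With $k$ part of the input, this decision problem is NP-complete both for (U) and for (S), even with $\mathcal C$ positive definite and distinct expected returns.
3) Assume the Strong Exponential Time Hypothesis. Then there are no constants $\varepsilon>0$ and $c$ such that, for every fixed $m$, the decision problem for (S) can be solved in time $O(n^{(1-\varepsilon)m}\ell^c)$.

**Proof**
1) There are at most $\binom nm$ vertices. For the mean $t$ of a vertex, a solution $X$ of (1.3) can be computed in polynomial time, because convex quadratic programming is polynomially solvable (M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan (1979)). By the Kuhn–Tucker conditions, $\lambda\in\Lambda(X)$ iff some $U$ satisfies

$$2\mathcal CX-\lambda M+\mathcal A'U\ge\mathcal O,$$

with equality on the support of $X$. Two linear programs give the ends of $\Lambda(X)$. The point $t$ is a kink iff these ends are finite, positive and different. A vertex with mean $t$ is thus a certificate.

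2) Let $S_1,\dots,S_r$, with $r\ge1$, be subsets of a set of $\nu$ elements. Deciding whether some set of at most $k$ elements meets all of them is NP-hard, since this contains the node cover problem of R.M. Karp (1972).

We introduce *regular* securities $1,\dots,d$. The first $k$ and the last $k$ are dummies. For (U), each element is represented by one further security. For (S), each sector contains one of the first dummies, one of the last dummies, and one representative of every element. Let $\hat S_s$ be the set of securities representing elements of $S_s$. The answer is yes iff some admissible set of regular securities meets every $\hat S_s$.

Give the regular securities the data of lemma 6.1, and call this the *small problem*. Its lowest and highest vertices consist of dummies. Put $\lambda^*=2^{d+1}$. By (6.3) and the monotonicity of subgradients, a vertex other than the highest can be optimal in the small problem only for $\lambda\le\lambda^*$.

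Now add securities with expected returns $-1,\dots,-r$ and scaled holdings $\zeta_1,\dots,\zeta_r$. For (S), place them in the first sector. As variance take

$$\tilde f(\xi,\zeta)=f(\xi)+\sum_{s=1}^r\zeta_s\Big[\Gamma\Big(2\sum_{j\in\hat S_s}\xi_j-1\Big)+W\zeta_s\Big]. \tag{6.4}$$

To fix the constants, let $b\ge\lambda^*r$ be a bound for all $|\partial_jf-\lambda\mu_j|$ on $[0,1]^d$, for $0\le\lambda\le\lambda^*$. Put $\Gamma=2b+1$. Choose $W$ so large that $2W>b+(2r+1)\Gamma$ and $\tilde f$ is strictly convex. A Schur complement gives such a $W$. All these numbers, and the matrix of (6.1) for $\tilde f$, can be computed in polynomial time.

The expected returns are distinct, so only vertices can be kink portfolios. There are three cases.

a) Some $\zeta_s=1$. Weight can be moved from this security to a regular security that is not held. This raises the mean. It changes $\tilde f$ at a rate of at most $b+2r\Gamma-(2W-\Gamma)<0$. So the vertex is not efficient.

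b) $\zeta=\mathcal O$, and the securities held miss some $\hat S_s$. Suppose that the vertex is a kink portfolio. Then it is not the highest vertex, and it is optimal for some $\lambda>0$. It is also optimal for this $\lambda$ in the small problem, so $\lambda\le\lambda^*$. The derivative of the objective with respect to $\zeta_s$ is $-\Gamma+\lambda s<-b$. The derivatives with respect to the $\xi_j$ are at least $-b$. Moving weight to $\zeta_s$, within the first sector for (S), lowers the objective. This is a contradiction.

c) $\zeta=\mathcal O$, and the securities held meet every $\hat S_s$. For $\lambda$ as in (6.3), all derivatives with respect to $\zeta$ are positive, and the others are as in lemma 6.1. So the vertex is optimal on this interval. It is neither the lowest nor the highest vertex of the small problem, so it is a kink portfolio there. Hence it is not optimal for $\lambda=0$, and its mean is not maximal. By lemma 2.1, it is a kink portfolio of the enlarged problem.

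Thus a kink exists iff the answer is yes.

3) M. Pătraşcu and R. Williams (2010) prove the following. If, for some $k\ge3$ and $\delta>0$, the existence of a dominating set of size $k$ in a graph with $\nu$ vertices can be decided in time $O(\nu^{k-\delta})$, then the Strong Exponential Time Hypothesis fails.

Apply the reduction for (S) to the closed neighbourhoods of a graph. For fixed $m=k$ we have $n=O(\nu)$. Both $\ell$ and the time of the reduction are $O(\nu^{c'})$, with $c'$ independent of $k$. The supposed algorithm would solve the dominating set problem in time $O(\nu^{(1-\varepsilon)k+cc'}+\nu^{c'})$. For large $k$ this is $O(\nu^{k-1})$, a contradiction. ∎

**Remark 6.1.** The matrices constructed in this section have very large condition numbers. Theorem 6.2 makes no hardness claim for problems with bounded condition number.

## References

Adler I., Papadimitriou C. and Rubinstein A. (2014), On simplex pivoting rules and complexity theory, Proceedings of IPCO 2014, p. 13-24.

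Berkelaar A.B., Roos K. and Terlaky T. (1997), The optimal set and optimal partition approach to linear and quadratic programming, in: Advances in Sensitivity Analysis and Parametric Programming, edited by T. Gal and H.J. Greenberg, Kluwer, Boston.

Disser Y. and Skutella M. (2015), The simplex algorithm is NP-mighty, Proceedings of SODA 2015, p. 858-872.

Dybvig P.H. (1984), Short sales restrictions and kinks on the mean variance frontier, Journal of Finance 39, p. 239-244.

Gärtner B., Jaggi M. and Maria C. (2012), An exponential lower bound on the complexity of regularization paths, Journal of Computational Geometry 3, p. 168-195.

Hardy G.H., Littlewood J.E. and Pólya G. (1952), Inequalities, 2nd edition, Cambridge University Press.

Karp R.M. (1972), Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, p. 85-103.

Klee V. and Minty G.J. (1972), How good is the simplex algorithm?, in: Inequalities III, Academic Press, New York, p. 159-175.

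Kozlov M.K., Tarasov S.P. and Khachiyan L.G. (1979), Polynomial solvability of convex quadratic programming, Soviet Mathematics Doklady 20, p. 1108-1111.

Kriens J. (1989), On the differentiability of the set of efficient (μ, σ²) combinations in the Markowitz portfolio selection method, in: Twenty-five years of operations research in the Netherlands, C.W.I. Tract 70, Amsterdam, p. 91-103.

Kriens J., Strijbosch L.W.G. and Vörös J. (KSV), Differentiability properties of the efficient (μ, σ²)-set in the Markowitz portfolio selection method, Tilburg University and Janus Pannonius University.

Mairal J. and Yu B. (2012), Complexity analysis of the lasso regularization path, Proceedings of ICML 2012.

Markowitz H.M. (1987), Mean-Variance Analysis in Portfolio Choice and Capital Markets, Basil Blackwell.

Murty K.G. (1978), Computational complexity of complementary pivot methods, Mathematical Programming Study 7, p. 61-73.

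Pătraşcu M. and Williams R. (2010), On the possibility of faster SAT algorithms, Proceedings of SODA 2010, p. 1065-1075.

Schmelzer T. and Hastie T. (2026), The critical line algorithm and the constrained LASSO: one curve, two literatures, arXiv:2609.25704.

Vörös J. (1987), The explicit derivation of the efficient portfolio frontier in the case of degeneracy and general singularity, European Journal of Operational Research 32, p. 302-310.

Vörös J., Kriens J. and Strijbosch L.W.G. (1999), A note on the kinks at the mean variance frontier, European Journal of Operational Research 112, p. 236-239.
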